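# How Costly is N-simplicial Attention? A Sharp Threshold at Radius √2

Claude

*Autonomous unpublished manuscript*

**Abstract:** In N-simplicial attention, each of $n$ tokens attends to $n^N$ tuples. The known almost-linear-time algorithms need small logits, which also favor over-smoothing, and this has been read as a trade-off between smoothing and cost. We determine the cost when queries and keys lie in a Euclidean ball of radius $R$ in $\mathbb R^d$. We construct a router that draws simplices *exactly* from the softmax distribution, with or without a causal mask, in time $\mathrm{poly}(N,d,\log n)\,e^{O(N(R^2-2)_+)}$ per token. For $R\le\sqrt2$, the layer can therefore be approximated in time near-linear in $n$ and polynomial in $N$, although its logits can be exponentially large. For every $R>\sqrt2$ approximation is NP-hard, and under ETH our exponent is optimal up to an absolute constant. At fixed order, the threshold between times $n^{1+o(1)}$ and $n^{N+1-o(1)}$ is $R\asymp\sqrt{\log n}$ under SETH. Forced over-smoothing ends at $R=1$, so the trade-off fails between $1$ and $\sqrt2$.

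## 1 Introduction

Higher-order attention scores tuples of tokens instead of pairs (Clift et al., 2019, Sanford et al., 2023, Roy et al., 2025). Dussolle and Liò (2025) study it at arbitrary order $N$, where direct evaluation visits $n^{N+1}$ simplices. They propose a router to select some of these simplices, without an accuracy guarantee, and they bound the Lipschitz constant of the layer on Euclidean balls. They also note that small features and weights lead to rank collapse, as in ordinary attention (Dong et al., 2021). Since fast algorithms seem to require small features and weights too, they infer a trade-off between over-smoothing and complexity.

The algorithms in question come from Alman and Song (2023, 2024). For fixed $N$, dimension $d=O(\log n)$ and logit scale $1/d$, they run in time $n^{1+o(1)}$ if all entries are $o((\log n)^{1/(N+1)})$. This entrywise bound is conditionally optimal, and it keeps all attention weights within a factor $n^{o(1)}$ of uniform. The method was extended to gradients (Liang et al., 2024) and to other score polynomials (Chakrabarti et al., 2026). Random features give a quadratic-time variant for $N=2$ (Das et al., 2026), and large logits can be handled for $N=1$ in constant dimension (Gupta et al., 2025). We know of no earlier guarantee that is polynomial in the order and allows large logits.

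**Contributions.** We prove the following.

- **An exact router:** simplices can be sampled from the true attention distribution at a cost per token that is polylogarithmic in $n$, and exponential only in $N(R^2-2)_+$. §2.3, §3.1
- **A sharp threshold:** when the order is part of the input, the layer can be approximated in polynomial time if and only if $R\le\sqrt2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. §3.2
- **Fast attention beyond bounded entries:** at fixed order, Euclidean norm $o(\sqrt{\log n})$ suffices. This allows logits of size $o((\log n)^{(N+1)/2})$, where $o(\log n)$ was needed before. §3.3
- **Smoothing and cost have different thresholds:** there are tractable layers that never over-smooth. For the determinant logits used with rotary embeddings, in contrast, tractability ends at $R=1$. §3.4

## 2 Methods

### 2.1 Preliminary

Write $m=N+1$ and $x_+=\max(x,0)$. Vector norms are Euclidean, and $\odot$ is the entrywise product. Token $j$ has a query $q_j$, and for each *slot* $i=1,\dots,N$ a key $k_j^{(i)}$ and a value $v_j^{(i)}$, all in $\mathbb R^d$. Its visible simplices form the set $\mathcal J=[n]^N$ without a mask, and $\mathcal J=[j]^N$ with the causal mask.

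Fix a query $y_0$. For $J=(j_1,\dots,j_N)\in\mathcal J$, put $y_i=k^{(i)}_{j_i}$ and

$$t_a(J)=\prod_{i=0}^N y_{ia},\qquad \mathcal L(J)=\sum_{a=1}^d t_a(J),\qquad Z=\sum_{J\in\mathcal J}e^{\mathcal L(J)}.$$

The output of N-simplicial attention for this query is

$$f=\sum_{J\in\mathcal J}\frac{e^{\mathcal L(J)}}{Z}\,v_J,\qquad v_J=v^{(1)}_{j_1}\odot\cdots\odot v^{(N)}_{j_N}.$$

**Assumptions.** *Queries and keys have norm at most $R$, and values have norm at most $1$. The entries and $R^2$ are fixed-point numbers with $b$ bits.*

The logit scale is absorbed into the vectors. With the usual factor $1/\sqrt d$, the radius $R$ is $d^{-1/(2m)}$ times the largest query or key norm. Equivalently, one may take vectors in the unit ball and inverse temperature $\beta=R^m$. Our main parameter is

$$\Lambda=(N+1)(R^2-2)_+ .$$

Running times count bit operations. In lower bounds, *approximating the layer* means returning every output within distance $1/4$, with probability at least $2/3$. The Exponential Time Hypothesis (ETH) and its strong form (SETH) are taken for randomized algorithms.

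### 2.2 Few coordinates can be large

The inequality of arithmetic and geometric means gives, for every simplex,

$$\sum_a|t_a|^{2/m}\le\frac1m\sum_{i=0}^N\|y_i\|^2\le R^2. \tag{2.1}$$

If $R^2\le2$, at most one $|t_a|$ exceeds $1$. Up to a bounded error, each logit is then a single product, and sampling resembles a knapsack problem. If $R^2>2$, two coordinates can be exponentially large together. They can impose opposite inequalities, hence an equation, and sampling resembles subset sum.

This does not yet give an algorithm. The large coordinate depends on the simplex, and it can be negative. The attention mass may thus lie in an exponentially small complement of a union of knapsack sets, which approximate counts of those sets cannot locate. We handle this with an exact signed expansion of a clipped kernel. Clipping from below is harmless unless *every* simplex has a very negative coordinate. In that case a connectivity argument shows that it is always the same coordinate.

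### 2.3 Exact simplex routing

The router builds an *envelope* $\pi\ge e^{\mathcal L}$ that is easy to sample, and corrects it by rejection. It uses two cutoffs $B<T$ and three kinds of functions, all specified in Appendix A:

- $F_{\rm Tay}$ expands each large coordinate to a degree adapted to its size.
- $F_{\rm clip}$ approximates the kernel after each $t_a$ is clipped to $[-T,T]$.
- $\pi_a$ is an envelope for the one-coordinate kernel $e^{t_a}$.

**Algorithm 1.** Pseudocode for the exact router

```
Procedure ROUTE(query)
  if R² > 3:
      π ← exp(2R²) · F_Tay
  else:
      t*[a] ← maximum of t_a over the visible simplices, for each a
      if t*[a] ≤ −B for some a:  π ← e · π_a
      else:                      π ← e⁷ · F_clip + e · Σ_{a : t*[a] > T} π_a
  repeat: draw J proportionally to π, accept with probability exp(L(J)) / π(J)
  Return the first accepted J
```

Several ingredients are classical. Rounding, dynamic programming and rejection were combined for knapsack by Dyer (2003), and Gopalan et al. (2011) used rounded branching programs. Gupta et al. (2025) discard keys far from the maximal logit and round the rest. Sampling from a tree of feature sums appears in Blanc and Rendle (2018). Our expansions are weighted versions of inclusion–exclusion for disjointness of small sets.

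## 3 Theoretical analysis

We first bound the cost of the router, then show that it cannot be substantially improved, and finally compare it with over-smoothing.

### 3.1 Upper bound on the cost of N-simplicial attention

> **Theorem 3.1.** There is an absolute constant $C$ such that the following holds for all $n,N,d,b,R$. A data structure supports two operations, each in expected time at most
> $$\mathcal C=\big(Ndb\log(4n)\big)^C\,e^{C\Lambda}.$$
> The first inserts the keys of a new token, up to $n$ tokens in total. The second takes a query and returns a simplex $J$ of inserted tokens with probability exactly $e^{\mathcal L(J)}/Z$.

Appendix A contains the proof.

**Corollary 3.2.** *With or without the causal mask, all outputs can be computed within distance $\varepsilon$, with probability $1-\delta$, in expected time $O(n\,\mathcal C\,\varepsilon^{-2}\log(2n/\delta))$ up to logarithmic factors. For $R\le\sqrt2$ this is near-linear in $n$ and polynomial in $N$ and $d$.*

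To see this, average $v_J$ over $k$ independent draws per query. As $\|v_J\|\le1$, the mean error is at most $k^{-1/2}$. By McDiarmid's inequality, the error exceeds $k^{-1/2}+\varepsilon/2$ with probability at most $e^{-k\varepsilon^2/8}$. A union bound over the queries concludes. For the causal mask, answer each query just after inserting its token.

At $R=\sqrt2$ the logits reach $2^{(N+1)/2}$, so ratios of attention weights can be doubly exponential in the order.

### 3.2 Hardness beyond radius √2

**Could a better router go further?**

> **Theorem 3.3.** Fix $R>\sqrt2$, and let $N$ be part of the input.
>
> (a) Approximating the unmasked layer is NP-hard, already for $n=d=2$.
>
> (b) Under ETH, it cannot be done in time $\mathrm{poly}(n,N,d,b)\,e^{c\Lambda}$, where $c>0$ does not depend on $R$.

Appendix B contains the proof. Under ETH, the cost at every fixed radius is thus $e^{\Theta(\Lambda)}$ up to polynomial factors. Part (a) applies to every polynomial-time selection rule, learned or not.

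### 3.3 Fixed order and long sequences

> **Theorem 3.4.** Fix $N\ge1$, and let $b=n^{o(1)}$.
>
> (a) If $R=o(\sqrt{\log n})$, the layer can be computed within $\varepsilon$, with high probability, in time $n^{1+o(1)}\mathrm{poly}(d,1/\varepsilon)$.
>
> (b) If also $d=O(\log n)$, then for every constant $A>0$ it can be computed deterministically within $n^{-A}$ in time $n^{1+o(1)}$.
>
> (c) Under SETH, for every $\delta>0$ there is $C'$ such that the unmasked layer with $R^2,d\le C'\log n$ cannot be approximated in time $O(n^{N+1-\delta})$.
>
> Parts (a) and (b) hold with or without the causal mask.

Appendix C contains the proof. Part (c) follows the approach of Rubinstein (2018) and Alman and Song (2024), and is included to cover constant error. For hardness at $N=1$, see also Haverbeck et al. (2026).

**Remark.** With logit scale $1/d$, entries bounded by $M$ give $R^2\le d^{1-2/m}M^2$. Part (b) therefore contains the whole regime of Alman and Song, and replaces their cube by its circumscribed ball.

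**Remark.** At equal temperature, a higher order can be cheaper. Take queries and keys in the unit ball, $d=\lceil\log^2n\rceil$ and $\beta=(\log n)^{5/4}$. Approximating ordinary attention needs time $n^{2-o(1)}$ under SETH. For 2-simplicial attention we have $R^2=(\log n)^{5/6}$, and time $n^{1+o(1)}$ suffices.

### 3.4 The over-smoothing/complexity trade-off

**Does a tractable layer have to over-smooth?** Consider tokens $x_j$ in the unit ball, with queries $x_jW_K^{(0)}$, keys $x_jW_K^{(i)}$ and values $x_jW_V^{(i)}$. We stack layers without skip connections or MLPs, and normalize each output by $x'_j=f_j/\max(\|f_j\|,1/2)$.

> **Theorem 3.5.** (a) If all $\|W_K^{(i)}\|_2\le R$ and all $\|W_V^{(i)}\|_2\le1$, the unmasked layer satisfies
> $$\|x'_j-x'_l\|\le2R^{N+1}\|x_j-x_l\|.$$
> (b) Let $N\ge2$, $W_K^{(i)}=RI$, $W_V^{(i)}=I$ and $R^{N+1}\ge2N\log n+4\log(10m)$. For every labeling $a:[n]\to[d]$, the layer preserves the condition
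> $$\|x_j-e_{a(j)}\|\le\frac1{10m}\quad\text{for all }j,$$
> with or without the causal mask. Tokens with different labels then stay at distance more than $1$ at every depth.

Appendix D contains the proof, which is elementary. Wu et al. (2024) showed that normalization can prevent collapse in ordinary attention. The attraction to the axes in (b) is that of the tensor power method (Anandkumar et al., 2014).

#### 3.4.1 Determinant logits

To support rotary embeddings, Roy et al. (2025) and Dussolle and Liò (2025) cut the coordinates into chunks of size $m$. They use the logit $\sum_c\det[y_0^{(c)},\dots,y_N^{(c)}]$, where $c$ ranges over the chunks.

> **Theorem 3.6.** With determinant logits, exact sampling takes expected time $\mathrm{poly}(N,d,b,\log n)$ per query if $R\le1$. Approximating the layer is NP-hard for every fixed $R>1$.

Appendix E contains the proof.

**Consequences.** For fixed $R$ and sufficiently large order, there are three regimes.

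| Radius | Over-smoothing (standard logits) | Cost (standard logits) | Cost (determinant logits) |
|---|---|---|---|
| $R<1$ | forced | polynomial | polynomial |
| $1<R\le\sqrt2$ | avoidable | polynomial | NP-hard |
| $R>\sqrt2$ | avoidable | NP-hard | NP-hard |

For fixed $R>1$, Theorem 3.5(b) needs only $N=O(\log\log n)$. Smoothing and cost also separate at each fixed $N\ge2$. There it needs $R^2=O((\log n)^{2/(N+1)})$, which is inside the almost-linear range of Theorem 3.4.

## 4 Conclusion

On Euclidean balls, the cost of N-simplicial attention is governed by $(N+1)(R^2-2)_+$. Exact routing is polynomial up to radius $\sqrt2$, while forced over-smoothing stops at radius $1$. Small logits are therefore not required for efficiency.

These are worst-case results about the forward pass. The polynomial factors are large, and we do not claim a practical implementation. The polynomial regime also requires a suitable logit scale: vectors of norm $\sqrt d$ with the usual scale $1/\sqrt d$ have $R^2=d^{N/(N+1)}$.

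## A Proof of Theorem 3.1: Exact routing

**Proof.** Put $\rho=R^2$. We may assume $\rho\ge2$. Call an operation *efficient* if its expected cost is $\mathrm{poly}(N,d,b,\log n)\,e^{O(\Lambda)}$. Call $F:\mathcal J\to\mathbb Q_{\ge0}$ *samplable* if, after efficient insertions, we can efficiently evaluate it, sum it exactly, and sample proportionally to it.

**Rejection.** Each envelope $\pi\ge e^{\mathcal L}$ below is a sum of polynomially many terms $e^xF$, with $x$ rational and $F$ samplable. To draw from $\pi$, choose a term in proportion to its total mass and then sample from it. One trial of Algorithm 1 returns $J$ with probability $e^{\mathcal L(J)}/\sum\pi$. The output therefore has the required law, and the expected number of trials is $\sum\pi/Z$.

Irrational probabilities arise only in choosing a term and in accepting. They are ratios of sums of numbers $re^x$, with $r>0$ and $x$ rational. After dividing by the largest $e^x$, we can compute them to $k$ bits in time polynomial in $k$ and the bit lengths. Comparing them with a uniform random number, revealed bit by bit, makes each draw exact and efficient.

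It remains to construct such an envelope with $\sum\pi\le \mathrm{poly}(d)\,e^{O(\Lambda)}Z$.

**Large radius, $\rho>3$.** Here $m\rho\le3\Lambda$. For real $y\ne0$, let $\lambda(y)$ be the power of two in $[y^2,2y^2)$, and let $\lambda(0)=0$. Set $P_a=\prod_i\lambda(y_{ia})$. As in (2.1),

$$|t_a|\le\sqrt{P_a},\qquad\sum_aP_a^{1/m}\le2\rho. \tag{A.1}$$

Let $E_a=5P_a$ if $P_a\ge1$, and $E_a=0$ otherwise. This is an integer. Define

$$g_a=\sum_{\nu=0}^{E_a}\frac{t_a^\nu}{\nu!},\qquad F_{\rm Tay}=\prod_ag_a.$$

If $P_a<1$, then $|\log g_a-t_a|=|t_a|\le P_a^{1/m}$. If $P_a\ge1$, then $|t_a|\le P_a=E_a/5$, so

$$\frac{|t_a|^{E_a}}{E_a!}\le(e/5)^{5P_a}\le e^{-3P_a}. \tag{A.2}$$

Each later Taylor term is at most a fifth of the previous one in absolute value. Thus $|g_a-e^{t_a}|\le e^{-3P_a}\le e^{-2}e^{t_a}$, which gives $g_a>0$ and $|\log g_a-t_a|\le1\le P_a^{1/m}$.

Summing over $a$ yields $|\log F_{\rm Tay}-\mathcal L|\le2\rho$. So $\pi=e^{2\rho}F_{\rm Tay}$ is an envelope of mass at most $e^{4\rho}Z$. By Lemmas A.1 and A.2, $F_{\rm Tay}$ is samplable.

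**Small radius, $2\le\rho\le3$.** Define the integers

$$D=N\lceil\log_2(2n)\rceil,\qquad B=2D+2\lceil(\rho-1)^m\rceil,\qquad T=2B+D.$$

Then $|\mathcal J|\le e^D$ and $T=O(D+e^\Lambda)$. We use three facts.

**(F1)** *In any simplex, at most two coordinates have $|t_a|>1$. The other $|t_a|$ sum to at most $3$.* This follows from (2.1), since $|t|\le|t|^{2/m}$ for $|t|\le1$.

**(F2)** *If $|t_a|\ge B$, then $\sum_{a'\ne a}|t_{a'}|\le1$.* Indeed $B^{2/m}\ge\rho-1$, so (2.1) gives $\sum_{a'\ne a}|t_{a'}|^{2/m}\le1$.

**(F3)** *Let $J,J'$ differ in at most one slot. If $|t_a(J)|\ge B$ and $|t_{a'}(J')|\ge B$, then $a=a'$.* Suppose $a\ne a'$. Each of $m-1$ shared vectors has $|y_{ia}y_{ia'}|\le\rho/2$, and the remaining slot contributes at most $\rho$. This gives the contradiction

$$B^2\le|t_a(J)\,t_{a'}(J')|\le2(\rho/2)^m\le2(\rho-1)^m<B.$$

Let $t_a^*=\max_Jt_a(J)$. Lemma A.4 computes it, and supplies $\pi_a$ whenever $|t_a^*|\ge2D$.

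*Case 1: $t_a^*\le-B$ for some $a$.* By (F2), $|\mathcal L-t_a|\le1$ on all of $\mathcal J$. Hence $\pi=e\,\pi_a$ is an envelope of mass $O(Z)$.

*Case 2: $t_a^*>-B$ for all $a$.* We claim that some simplex has $t_a>-B$ for all $a$ at once. Otherwise every simplex has a coordinate with $t_a\le-B$. By (F3), this coordinate is unique and does not change when one slot changes. Any two simplices of the product set $\mathcal J$ are joined by such changes. So the coordinate is the same for all simplices, which puts us in Case 1.

Applying (F1) to the simplex given by the claim, we get

$$Z\ge e^{-2B-3}. \tag{A.3}$$

Let $[t]_T$ denote $t$ clipped to $[-T,T]$, and let $\mathcal L_T=\sum_a[t_a]_T$. Lemma A.3 gives a samplable $F_{\rm clip}$ with $|\log F_{\rm clip}-\mathcal L_T|\le7$. Take

$$\pi=e^7F_{\rm clip}+e\sum_{a:\,t_a^*>T}\pi_a.$$

If all $t_a\le T$, then $\mathcal L\le\mathcal L_T$. If some $t_a>T$, then $\mathcal L\le t_a+1$ by (F2). In both cases $\pi\ge e^{\mathcal L}$.

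We now bound the mass. If all $t_a\ge-T$, then $\mathcal L_T\le\mathcal L$. Otherwise $\mathcal L_T\le1-T$ by (F2). With (A.3), this gives

$$\sum_Je^{\mathcal L_T}\le Z+e^{D+1-T}\le(1+e^4)Z.$$

If $t_a^*>T$, then $Z\ge e^{T-1}$ by (F2). Separating the simplices with $t_a\ge B$ from the others,

$$\sum_Je^{t_a}\le eZ+e^{D+B}\le2eZ.$$

Therefore $\sum\pi=O(dZ)$. ∎

For the lemmas, an *$s$-sparse expansion* is an identity

$$F(y_0,\dots,y_N)=\sum_\alpha c_\alpha\prod_{i=0}^N\phi_{i,\alpha}(y_i),$$

valid on the ball, in which each vector has at most $s$ nonzero features $\phi_{i,\alpha}$ for each $i$. We require that these features can be listed, and their rational coefficients $c_\alpha$ computed, in time $\mathrm{poly}(s,m,d,b)$. We also require integer features. In our constructions this is arranged by moving into $c_\alpha$ a denominator that does not depend on the vectors.

**Lemma A.1.** *If $F>0$ has an $s$-sparse expansion, then insertion, evaluation, summation and sampling take expected time $\mathrm{poly}(s,m,d,b,\log n)$.*

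**Proof.** For each slot $i$ and dyadic interval $I$ of positions, store the sums

$$\Phi_{i,I}(\alpha)=\sum_{j\in I,\ j\text{ inserted}}\phi_{i,\alpha}(k_j^{(i)})$$

in a search tree indexed by $\alpha$. An insertion changes $O(Ns\log(2n))$ sums. The total mass of a box $I_1\times\dots\times I_N$ is

$$\sum_\alpha c_\alpha\,\phi_{0,\alpha}(y_0)\prod_{i=1}^N\Phi_{i,I_i}(\alpha).$$

This sum has at most $s$ nonzero terms. We compute it exactly, so their signs cause no difficulty. Starting from the full box, repeatedly halve one side and choose a half in proportion to its mass. After $O(N\log(2n))$ steps one simplex remains, and it has the required law. ∎

**Lemma A.2.** *Let $\rho\ge2$. Let $c_a$ be rational numbers, and let $p_{a,P}$ be rational polynomials of degree at most $5P$, computable in time $\mathrm{poly}(d,b)e^{O(m\rho)}$. Then*

$$F=\prod_a\big(c_a+\mathbf 1_{\{P_a\ge1\}}\,p_{a,P_a}(t_a)\big)$$

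*has an $e^{O(m\rho)}$-sparse expansion.*

**Proof.** Expand the product, and split each term according to the values $\lambda(y_{ia})$. An index $\alpha$ then consists of a set $S\subseteq[d]$, together with powers of two $\lambda_{0a},\dots,\lambda_{Na}$ and an exponent $\nu_a$ for each $a\in S$. These satisfy

$$P_a:=\prod_i\lambda_{ia}\ge1,\qquad0\le\nu_a\le5P_a,\qquad\sum_{a\in S}\lambda_{ia}\le2\rho\ \text{ for every }i.$$

We may impose the last condition because the terms that violate it vanish on the ball. As in (A.1), the conditions force $|S|\le2\rho$. The features are

$$\phi_{i,\alpha}(y)=\prod_{a\in S}\mathbf 1_{\{\lambda(y_a)=\lambda_{ia}\}}\,y_a^{\nu_a}.$$

Fix $i$ and $y$, and count the nonzero features. Each $\nu_a$ has at most $6P_a=6\prod_{i'}\lambda_{i'a}$ choices. For each $i'\ne i$, bound the indicator of the last condition by $\exp(2\rho-\sum_{a\in S}\lambda_{i'a})$. The sums over the $\lambda_{i'a}$ now factor, and each factor is at most $\sum_{\ell\in\mathbb Z}2^\ell e^{-2^\ell}\le2$. The count is therefore at most

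$$e^{2\rho N}\sum_{|S|\le2\rho}\prod_{a\in S}6\cdot2^N\lambda(y_a)\le e^{2\rho N}(6\cdot2^N)^{2\rho}\prod_a\big(1+\lambda(y_a)\big)\le(6\cdot2^Ne^m)^{2\rho}.$$

Indices with $|S|=1$ can be listed directly, since the numbers $\log_2\lambda_{i'a}$ are integers bounded above whose sum is bounded below. The family of indices is closed under deleting an element of $S$. So all others are found by adding singletons in increasing order of $a$. Finally $\nu_a\le5(2\rho)^m=e^{O(m\rho)}$, which bounds the bit lengths. ∎

**Lemma A.3.** *For $2\le\rho\le3$, there is a samplable $F_{\rm clip}>0$ with $|\log F_{\rm clip}-\mathcal L_T|\le7$.*

**Proof.** Let $\gamma=1+1/(mT)$. Replace each entry of absolute value below $2^{-m}$ by $0$. Round every other entry toward zero to a signed integer power of $\gamma$. Write $\tilde y_{ia}$ and $\tilde t_a$ for the rounded entries and their products.

All entries have absolute value below $2$. Hence, if $|t_a|>1$, none of its factors is set to zero, and $1\le t_a/\tilde t_a\le e^{1/T}$. It follows that

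$$\big|[t_a]_T-[\tilde t_a]_T\big|\le T(1-e^{-1/T})\le1.$$

Put $g(t)=1$ for $|t|\le1$. For $|t|>1$, let $g(t)$ be a rational with $O(T)$ bits and $|\log g(t)-[t]_T|\le1$. Define $F_{\rm clip}=\prod_ag(\tilde t_a)$. By (F1), the coordinates with $|t_a|\le1$ contribute at most $3$ to the error. There are at most two others, and each contributes at most $2$.

The possible nonzero values of $\tilde t_a$ lie in a fixed set of $M=O(m^3T)$ signed powers of $\gamma$. By Lagrange interpolation, $g(t)-1=\sum_{\nu=1}^Mc_\nu t^\nu$ on this set and at $0$. The $c_\nu$ are rationals with $\mathrm{poly}(M)$ bits. At most two factors $g(\tilde t_a)$ differ from $1$, so we have the exact identity

$$F_{\rm clip}=\sum_{S\subseteq[d],\,|S|\le2}\ \prod_{a\in S}\ \sum_{\nu=1}^Mc_\nu\prod_{i=0}^N\tilde y_{ia}^{\,\nu}.$$

This expansion has at most $(1+dM)^2$ terms, and Lemma A.1 applies. ∎

**Lemma A.4.** *The number $t_a^*$ can be computed efficiently. If $|t_a^*|\ge2D$, there is a function $\pi_a$ with*

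$$\pi_a\ge e^{t_a},\qquad\sum_J\pi_a\le(1+e^6)\sum_Je^{t_a},$$

*which is a sum of $O(ND)$ terms $e^xF$ with $x$ rational and $F$ samplable.*

**Proof.** Drop the index $a$, so that the $y_i$ are scalars. Store the entries of each slot in a balanced search tree with subtree sizes. This lets us count the entries in an interval and draw one uniformly.

Let $h_i(u)$ be the maximum of $u\,y_{i+1}\cdots y_N$ over all completions. It equals $uM_i^+$ for $u\ge0$ and $uM_i^-$ for $u<0$. Here $M_i^\pm$ are the largest and smallest products $y_{i+1}\cdots y_N$, with $M_N^\pm=1$. They are computed backward from the extreme entries of each slot. We have

$$t^*=h_0(y_0),\qquad h_i(uy_i)\le h_{i-1}(u),\qquad h_i(\theta u)=\theta h_i(u)\ \text{ for }\theta>0.$$

Assume $|t^*|\ge2D$. Every point of $[t^*-D,t^*]$ then has the sign of $t^*$, and absolute value between $|t^*|/2$ and $3|t^*|/2$. Let $\Gamma=\{t^*-j/N:0\le j\le ND\}$.

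We read a simplex slot by slot, starting in the state $u_0=y_0$. At step $i$, put $w=u_{i-1}y_i$. Inductively $h_i(w)\le t^*$.

- If $h_i(w)<t^*-D$, the simplex is *discarded*.
- Otherwise set $u_i=\theta_iw$, with $\theta_i>0$ chosen so that $h_i(u_i)$ is $h_i(w)$ rounded up to $\Gamma$.

Define

$$\pi_a(J)=e^{t^*-D}+\mathbf 1_{\{J\text{ is not discarded}\}}\,e^{u_N}.$$

*Domination.* Let $\theta$ be the product of the factors $\theta_i$ applied so far. It is at least $1$ if $t^*>0$, and at most $1$ if $t^*<0$. Either way, $x/\theta\le x$ for every $x$ with the sign of $t^*$. A simplex that is kept has $t=u_N/\theta\le u_N$. A simplex discarded at step $i$ has

$$t\le h_i(w)/\theta<(t^*-D)/\theta\le t^*-D.$$

*Mass.* Each rounding has $|\theta_i^{-1}-1|\le2/(N|t^*|)$. Since $|t^*|\ge2$, we get $|\theta^{-1}-1|\le e^{2/|t^*|}-1\le4/|t^*|$. A kept simplex therefore has $|t-u_N|=|u_N||\theta^{-1}-1|\le6$. The constant term of $\pi_a$ has total mass at most $e^{t^*}\le\sum_Je^{t}$. This proves the mass bound.

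*Sampling.* Every state after step $i$ has the form $z/M_i^\pm$ with $z\in\Gamma$. So there are at most $2(ND+1)$ states per step, each of polynomial bit length. The entries $y_i$ leading from one given state to another form an interval with rational endpoints, and the search tree counts them. Dynamic programming then counts the simplices ending in each final state. Tracing the counts backward draws one of them uniformly. The indicator of each final state is thus samplable, as is the constant function. ∎

## B Proof of Theorem 3.3: Hardness beyond √2

**Proof.** We reduce from positive 1-in-3-SAT. An instance has $v$ variables and at most $v$ clauses, after adding unused variables if needed. Each clause is a set of three variables, of which exactly one must be true. The problem is NP-complete (Schaefer, 1978). Its standard reduction from 3-SAT has linear size. By sparsification (Impagliazzo et al., 2001), ETH therefore excludes time $O(e^{c_0v})$ for some absolute $c_0>0$.

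*Parameters.* Fix $\rho=R^2>2$ and let $v$ be large. Let $m$ be the least odd integer with $\Lambda=m(\rho-2)\ge100v$. Put

$$p=\max(1,\lfloor\rho/4\rfloor),\qquad G=\Big(\frac{\rho}{2p}\Big)^{m/2}.$$

If $\rho<8$, then $p=1$, and concavity gives $\log(\rho/2)\ge(\rho-2)(\log4)/6$. If $\rho\ge8$, then $p\ge\rho/6$ and $\rho/(2p)\ge2$. In both cases

$$p\log G\ge\Lambda/18\ge5v. \tag{B.1}$$

*Integer vectors.* Split the clauses into $p$ groups of size at most $h=\lceil v/p\rceil$, and number the clauses of each group from $0$. If $c$ is clause $j$ of group $r$, put $\omega_c=2\cdot4^je_r\in\mathbb Z^p$. Split the variables into $N-1$ blocks of size at most $\lceil v/(N-1)\rceil$, some possibly empty. We attach a vector $w\in\mathbb Z^p$ to each query and key.

- Every query has $w=0$.
- Slot 1 has a *test* key with $w=-\sum_c\omega_c$ and a *sink* key with $w=e_1$.
- Each other slot has one key per assignment of its block. For this key, $w$ is the sum over clauses $c$ of $\omega_c$ times the number of true variables of the block in $c$.

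Repeat keys so that each slot has $n=2^{\lceil v/(N-1)\rceil}$ of them. This number is bounded in terms of $R$, and equals $2$ if $\rho<8$. All entries satisfy $|w_r|\le Q:=2\cdot4^h$.

A simplex determines an assignment, with $z_c$ true variables in clause $c$. Let $\Delta$ be the sum of its vectors $w$.

With the test key, $\Delta=\sum_c(z_c-1)\omega_c$. A nonzero digit $z_c-1$ is not divisible by $4$, so $\Delta=0$ exactly when the assignment is a solution. Otherwise $\|\Delta\|^2\ge4$, because $\Delta$ has even entries.

With the sink key, $\Delta=e_1+\sum_cz_c\omega_c$. So $\|\Delta\|^2\ge1$, with equality for the all-false assignment.

*Embedding.* Let $d=2p$, $\eta=1/(mQ)$ and $\kappa=e^{-1/m}\sqrt{\rho/(2p)}$. Map each $w$ to

$$y=\kappa\,\big(e^{\eta w_r},e^{-\eta w_r}\big)_{r\le p},$$

and negate the query. Then $\|y\|^2\le2p\kappa^2e^{2/m}=\rho$, and

$$\mathcal L=-\frac Ge\sum_{r=1}^p2\cosh(\eta\Delta_r).$$

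We have $|\eta\Delta_r|\le1$, and $x^2\le2\cosh x-2\le2x^2$ for $|x|\le1$. With $\tau=G\eta^2/e$, the shifted logits $\mathcal L'=\mathcal L+2pG/e$ thus satisfy

$$-2\tau\|\Delta\|^2\le\mathcal L'\le-\tau\|\Delta\|^2.$$

By (B.1), $\tau\ge(e^5/16)^{v/p}/(64em^2)$. For fixed $R$ this is exponential in $v$, while $\log|\mathcal J|=O(v)$.

If a solution exists, some test simplex has $\mathcal L'=0$, and all sink simplices have $\mathcal L'\le-\tau$. If none exists, some sink simplex has $\mathcal L'\ge-2\tau$, and all test simplices have $\mathcal L'\le-4\tau$. Rounding the entries toward zero to $O_R(m)$ bits preserves the norm bound and changes each logit by at most $1$.

Give test keys the value $0$, and all other keys the value $e_1$. The first output coordinate is then the attention mass of the sink simplices. For large $v$, it is below $0.1$ if a solution exists and above $0.9$ otherwise.

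The reduction takes polynomial time. For $\rho<8$ it has $n=d=2$, and these instances also lie in every larger ball. This proves (a). Since $\Lambda\le100v+O_R(1)$, any $c<c_0/100$ gives (b). ∎

## C Proof of Theorem 3.4: Fixed order

**Proof of (a).** Here $\Lambda=o(\log n)$, so Corollary 3.2 applies. ∎

**Proof of (b).** We may assume $2\le\rho=o(\log n)$. Keep $P_a,E_a,g_a$ from Appendix A, and define the entire functions

$$\psi_a(z)=\sum_{\nu\ge0}z^{(\nu-E_a)_+}\frac{t_a^\nu}{\nu!},\qquad\Psi(z)=\prod_a\psi_a(z).$$

Then $\Psi(1)=e^{\mathcal L}$. Let $r=\sqrt{(\log n)/\rho}$, which tends to infinity. Assume $r\ge2$ and let $|z|=r$.

If $P_a<1$, then $|\psi_a(z)|=|e^{zt_a}|\le e^{t_a+(r+1)|t_a|}$. If $P_a\ge1$, then (A.2) and the inequality $r\sqrt{P_a}\le2P_a+r^2/8$ give

$$|\psi_a(z)|\le g_a+e^{-3P_a+r\sqrt{P_a}}\le e^{t_a}\big(2+e^{r^2/8}\big).$$

In both cases $|\psi_a(z)|\le\exp(t_a+r^2P_a^{1/m})$. By (A.1), $|\Psi(z)|\le n^2e^{\mathcal L}$.

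Let $F$ be the sum of the Taylor coefficients of $\Psi$ of degree at most

$$\ell=\lceil(A+3)\log n/\log r\rceil=o(\log n).$$

Cauchy's estimate gives the relative error bound

$$|F-e^{\mathcal L}|\le n^2r^{-\ell}e^{\mathcal L}\le n^{-A-1}e^{\mathcal L}.$$

Replacing $e^{\mathcal L}$ by $F$ thus moves each output by at most $n^{-A}$, for large $n$.

The coefficient of $z^j$ in $\psi_a$ is $t_a^j\big(1/j!+\mathbf 1_{\{P_a\ge1\}}\,p_{P_a,j}(t_a)\big)$, where

$$p_{P,0}(t)=\sum_{\nu=1}^{5P}\frac{t^\nu}{\nu!},\qquad p_{P,j}(t)=\frac{t^{5P}}{(5P+j)!}-\frac1{j!}\quad(j\ge1).$$

So $F$ is a sum of $\binom{d+\ell}{\ell}=n^{o(1)}$ terms. Each is a monomial $\prod_at_a^{j_a}$ times a product of the form in Lemma A.2. The monomial factors over the $m$ vectors. Hence $F$ has an $n^{o(1)}$-sparse expansion, with coefficients computable in time $n^{o(1)}$. For each output coordinate $a$,

$$\sum_JF(J)\,v_{J,a}=\sum_\alpha c_\alpha\,\phi_{0,\alpha}(y_0)\prod_{i=1}^N\ \sum_{j\text{ visible}}\phi_{i,\alpha}(k_j^{(i)})\,v^{(i)}_{ja}.$$

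The normalizer is the same expression without the values. Maintaining the inner sums under insertions, and evaluating the outer sum, takes time $n^{o(1)}$ per token. ∎

**Proof of (c).** We may assume $\delta<1$. We use two known results.

1. Under SETH there is $c>0$ for which the following problem has no $O(n^{m-\delta/3})$ algorithm. Given $m$ lists of $n$ subsets of $[U]$, with $U=\lceil c\log n\rceil$, decide whether some choice of one set per list has empty intersection (Williams, 2005, with Impagliazzo et al., 2001).

2. For all integers $m,\alpha$, there is a polynomial-time protocol for $m$ players, each holding a subset of $[U]$ (Karthik et al., 2017, Theorem 6.1). A referee receives $U/\alpha$ advice bits. Then $\log_2U$ public coins are tossed, and each player sends $O_{m,\alpha}(1)$ bits to the referee. If the intersection is empty, some advice makes the referee always accept. Otherwise, for every advice, the referee accepts with probability at most $1/2$.

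Choose $\alpha$ so that there are $O(n^{\delta/2})$ advice strings. Let $H=\Theta(\log n)$ be the number of coin outcomes. We build one layer for each advice string.

Create a coordinate for each pair of a coin outcome and an accepted tuple of messages. There are $O(H)$ coordinates. Encode a set in list $i\in\{0,\dots,N\}$ by the indicator of the coordinates that agree with the message of player $i$. The $m$-linear product of the encodings is the number of accepting coin outcomes.

Add $H$ further coordinates, equal to $0$ in list 1 and to $1$ in all other lists. Add to list 1 a sink key, equal to $3/4$ on the new coordinates and $0$ elsewhere. Repeat one vector in each other list. List 0 supplies the queries. Every sink simplex now has product $3H/4$.

Multiply all vectors by a constant integer $\gamma$ with $\gamma^mH/4\ge N\log(n+1)+3$. Both $R^2$ and $d$ are $O(\log n)$. Give the non-sink keys of slot 1 the value $0$, and all other keys the value $e_1$.

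In a no-instance, the first output coordinate is at least $1-e^{-3}$ for every advice and every query. In a yes-instance, it is at most $e^{-3}$ for some advice and some query. An $O(n^{m-\delta})$ approximation algorithm, repeated $O(\log n)$ times on each layer, would therefore solve the problem in item 1 in time $n^{m-\delta/2}\,\mathrm{polylog}\,n$. This is a contradiction. ∎

## D Proof of Theorem 3.5: The smoothing threshold

**Proof of (a).** Write $\mathcal L(J)=\langle q,k_J\rangle$, where $k_J$ is the entrywise product of the $N$ keys. Then $\|k_J\|\le R^N$ and $\|v_J\|\le1$. Without a mask, all tokens apply the same map $q\mapsto f(q)$. For unit vectors $u,w$,

$$\langle u,Df(q)w\rangle=\operatorname{Cov}\big(\langle u,v_J\rangle,\langle w,k_J\rangle\big)\le R^N,$$

where $J$ follows the attention distribution. So $\|f_j-f_l\|\le R^{N+1}\|x_j-x_l\|$. The normalization is the projection of $2f$ onto the unit ball, and is therefore 2-Lipschitz. ∎

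**Proof of (b).** Put $r=1/(10m)$, and fix a token $j$ with label $a$. Call a simplex *good* if all its tokens have label $a$. The simplex $(j,\dots,j)$ is good, and it is visible under either mask.

A good simplex has logit at least $R^m((1-r)^m-r^m)\ge0.8R^m$. Any other simplex contains a token $l$ with a different label. Its logit is at most

$$R^m\sum_{a'}|x_{ja'}||x_{la'}|\le2rR^m\le0.1R^m.$$

The simplices that are not good thus have total attention mass at most $n^Ne^{-R^m/2}\le r^2$.

For a good simplex, $v_{J,a}\ge(1-r)^N\ge0.9$. The part of $v_J$ orthogonal to $e_a$ has norm at most $r^N\le r^2$. Hence $f_{ja}\ge0.8$, and the orthogonal part of $f_j$ has norm at most $2r^2$. So $x_j'$ is a unit vector whose angle with $e_a$ is at most $2.5r^2\le r$. ∎

## E Proof of Theorem 3.6: Determinant logits

**Proof.** Let $R\le1$. Hadamard's inequality and Cauchy–Schwarz give

$$|\mathcal L|\le\sum_c\prod_i\|y_i^{(c)}\|\le\sum_c\|y_0^{(c)}\|\,\|y_1^{(c)}\|\le1.$$

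Draw a uniform simplex and accept it with probability $e^{\mathcal L-1}\ge e^{-2}$. This is an exact sampler with a bounded expected number of trials.

Let $R>1$. Take the instance of Appendix B for radius $2$. It has $d=2$, and each of its logits involves an odd number $m'$ of vectors, indexed by $i=0,\dots,m'-1$. Replace a vector $(\xi_i,\zeta_i)$ with index $i$ by

$$\tfrac12\big(\xi_ie_i+\zeta_ie_{(i+1)\bmod m'}\big),$$

which has norm at most $1$. Only the identity and the full cycle contribute to the determinant of these $m'$ vectors. Both permutations are even, so the determinant is $2^{-m'}(\prod_i\xi_i+\prod_i\zeta_i)$.

Choose an integer $k$ with $2^{1/k}\le R$. Add $km'$ slots, each with its own new coordinate. All keys of such a slot equal $2^{1/k}$ on that coordinate and $0$ elsewhere. Their values equal the unit vector used for the values in Appendix B, and the old values are padded with zeros.

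There is now a single chunk, and its determinant is the original logit $\prod_i\xi_i+\prod_i\zeta_i$. The output is therefore unchanged. Rounding the new entries toward zero to $O_R(m')$ bits changes each logit by at most $1$, which preserves the gap of Appendix B. ∎
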